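# Efficient frequency scans in correlated noise

Claude

*Autonomous unpublished manuscript*

## The S+LEAF likelihood at all trial frequencies for a nearly linear arithmetic cost

**Abstract.** A search for periodic or quasiperiodic signals requires the likelihood of a time series at many trial frequencies. For a sinusoid in white noise, fast Fourier methods treat all frequencies together. For $n$ irregularly spaced measurements with correlated noise, the S+LEAF model reduces the cost of one frequency to $\mathcal O(n)$, but a scan over $N$ resolution elements still costs $\mathcal O(nN)$.

We show that the product $nN$ can be replaced by the sum $n+N$, up to logarithmic factors, for arbitrary sampling and models of bounded rank and bandwidth. The trial frequency may enter the mean of the data. It may also enter their covariance, through damped cosines, oscillators, or other rational kernels whose poles and zeros move linearly with frequency at bounded speed. Both the $\chi^2$ and the log-determinant are obtained to a prescribed absolute accuracy.

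The accuracy, signal-to-noise ratio, coherence time, and other scales affect the cost only through their logarithms. When they are polynomially bounded and $n=\mathcal O(N)$, the scan costs $\mathcal O(N\log^3N)$. The least-squares periodogram with a fixed covariance, on a regular frequency grid, then costs $\mathcal O(N\log N\log\log N)$. A fixed number of amplitudes and decay rates can be left free for a further polylogarithmic factor. All bounds count operations in exact arithmetic.

## 1. Introduction

The period of an astronomical signal is rarely known in advance. The likelihood usually has many narrow maxima in frequency, so the whole range of interest must be scanned. For a time span $T$ and a maximum angular frequency $\nu_{\max}$, a coherent signal requires of order $N=\nu_{\max}T$ trials. This number is typically at least comparable to the number $n$ of measurements.

For white noise, the least-squares periodogram reduces to trigonometric sums, which nonuniform fast Fourier transforms (FFTs) evaluate together (Press & Rybicki 1989; Garrison et al. 2024; Rutkowski & Poleski 2026). For evenly sampled stationary noise, the required quadratic forms also follow from FFTs (Musicus 1985). These methods rely on a diagonal or Toeplitz covariance matrix.

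For irregular sampling and correlated noise, work has concentrated on the cost of a single likelihood. This cost is linear in $n$ for semiseparable matrices (Ambikasaran 2015; Foreman-Mackey et al. 2017). Delisle et al. (2020b, hereafter DHS) extended this scaling to S+LEAF matrices, which add a sparse part describing, for instance, calibration noise. Further extensions are given by Delisle et al. (2022) and Paltorp et al. (2026).

Frequencies play two roles in the analysis of DHS. The frequency of a candidate planet is scanned with the periodogram of Delisle et al. (2020a). The frequencies of the quasiperiodic noise terms, of the form
$$k(\Delta t)=a\,e^{-\lambda|\Delta t|}\cos(\nu\Delta t),\tag{1}$$
are instead set by hand. Searching over the frequency of such a kernel is a way of detecting quasiperiodic oscillations (Hübner et al. 2022) and stellar rotation, as in the Gaussian process periodogram of Daspute et al. (2026). To our knowledge, the available methods need one pass through the data per trial frequency in both cases: a linear solve in the first, and a new factorization in the second. The search for a long-lived signal is therefore still quadratic.

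In this article, we ask whether these passes can share their work, and we show that both scans have a nearly linear cost. The main observation is that, once the state of the noise at the start of a time window of length $\ell$ is given, the window depends on frequency only at resolution $1/\ell$. This holds however strong or coherent the quasiperiodic term is. Short windows thus need few frequencies, and the frequency grid can be refined as windows are merged.

The merging rule is that of Särkkä & García-Fernández (2021). Trading time resolution for frequency resolution is the principle of butterfly algorithms (Michielssen & Boag 1996; Candès et al. 2009), whose repeated interpolations were analyzed by Börm et al. (2017). Those algorithms evaluate linear transforms, whereas each of our merges inverts a matrix that depends on frequency. We must therefore show that these inversions create no nearby singularities, and that errors are not multiplied from one level to the next.

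Section 2 gives the results and the algorithm. Section 3 applies them to period searches, including free noise parameters, and Sect. 4 discusses their limits.

## 2. The frequency scan

We define the model and state the main result in Sect. 2.1. We study a single time window in Sect. 2.2 and assemble the windows in Sect. 2.3. A sharper bound for a fixed covariance is given in Sect. 2.4.

### 2.1. The likelihood as a function of frequency

Let $0\le t_0\le\dots\le t_{n-1}<T$. The background noise has a positive definite S+LEAF covariance $C_0$, given in the preconditioned form of DHS. Below the diagonal,
$$(C_0)_{i,j}=\sum_{s<r}U_{i,s}V_{j,s}\prod_{l=j}^{i-1}\phi_{l,s}+F_{i,j},\tag{2}$$
where $|\phi_{l,s}|\le1$ and $F_{i,j}=0$ for $j<i-b_i$. We write $b=\max b_i$. The semiseparable and LEAF parts need not be positive separately.

The full covariance $C(\nu)$ is the sum of $C_0$ and $n_c\ge0$ *tunable terms*. A tunable term is a stationary kernel with a rational spectrum, as in CARMA models (Kelly et al. 2014):
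$$k(\Delta t;\nu)=\frac{g(\nu)}{2\pi}\int_{\mathbb R}|h(\mathrm i\omega;\nu)|^2\cos(\omega\Delta t)\,\mathrm d\omega,\qquad h(s;\nu)=\frac{\prod_{j=1}^{n_z}(s-z_j(\nu))}{\prod_{j=1}^{n_p}(s-p_j(\nu))}.\tag{3}$$
Here $n_z<n_p$, and the gain $g$ is a nonzero polynomial with nonnegative coefficients. The poles and zeros are complex affine functions of $\nu$, with $\operatorname{Re}p_j<0$ and $\operatorname{Re}z_j\le0$ on the scanned range $[\nu_{\min},\nu_{\max}]$.

The main examples are the following, for a harmonic $m>0$.

| Kernel for $\Delta t\ge0$ | Poles | Zeros | Gain |
|---|---|---|---|
| $ae^{-\lambda\Delta t}\cos m\nu\Delta t$ | $-\lambda+\mathrm im\nu$ | none | $2a\lambda$ |
| $ae^{-\lambda\Delta t}(\cos m\nu\Delta t+\frac{\lambda}{m\nu}\sin m\nu\Delta t)$ | $-\lambda\pm\mathrm im\nu$ | none | $4a\lambda(\lambda^2+m^2\nu^2)$ |
| $ae^{-\lambda\Delta t}(\cos m\nu\Delta t-\frac{\lambda}{m\nu}\sin m\nu\Delta t)$ | $-\lambda\pm\mathrm im\nu$ | $0$ | $4a\lambda$ |

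The second line is the stochastically driven oscillator. The rate $\lambda$ may be constant (fixed lifetime) or proportional to $\nu$ (fixed quality factor).

Finally, let $X(\nu)$ have $n_X$ columns. Each is either a fixed vector, such as the data or an offset, or a sampled sinusoid $\cos m\nu t$ or $\sin m\nu t$. We wish to compute
$$X(\nu)^{\mathrm T}C(\nu)^{-1}X(\nu)\qquad\text{and}\qquad\ln\det C(\nu).\tag{4}$$
These quantities determine the Gaussian likelihood of every linear model built from the columns of $X$.

We measure the problem with three numbers.

- The size of the model is $\rho=1+r+b+n_c+n_X$.
- The constant $M\ge1$ bounds the harmonics $|m|$ in $X$. For each tunable term, it also bounds $n_p$ and $\deg g+2\sum|p_j'|+2\sum|z_j'|$, where primes denote $\mathrm d/\mathrm d\nu$. For Eq. (1), one can take $M=2$. Implied constants depend only on $M$.
- The dynamic range $\kappa\ge2$ bounds, in fixed units, $n$, $\rho$, $T$, $\nu_{\max}$, $\|C_0^{-1}\|$, the moduli of all input coefficients, and $1/|\operatorname{Re}p_j|$ on the scanned range.

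We call a quantity *moderate* if its norm is at most $\kappa^{\mathcal O(1)}$. Matrix norms are spectral norms. We count exact arithmetic operations and evaluations of elementary functions.

**Theorem 1.** *Consider the model above, with $\nu_{\min}\ge1/T$ and $N=\nu_{\max}T\ge2$. Let $0<\varepsilon<1/2$. For some $q=\mathcal O(\log(\kappa/\varepsilon))$, there is a deterministic precomputation of cost*
$$\mathcal O\Big(\rho^2q\,\big(n+(\rho+q)N\big)\log N\Big)\tag{5}$$
*after which both quantities in Eq. (4) can be evaluated at any $\nu\in[\nu_{\min},\nu_{\max}]$, with absolute error at most $\varepsilon$, in $\mathcal O(\rho^2(\rho+q))$ operations.*

Reading the data and writing $N$ values already takes $n+N$ operations. For bounded $\rho$, the cost of the scan is thus optimal up to the logarithmic factors.

We split the range into $\mathcal O(\log N)$ octaves $[\Omega,2\Omega]$, the last of which may be truncated. Until the end of Sect. 2.3, we work on one of them.

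### 2.2. Time windows

#### 2.2.1. State-space form

Let $\xi$ be an auxiliary Gaussian vector with mean $X(\nu)\theta$ and covariance $C(\nu)$. It is the output of a linear system with a state $x(t)$ of dimension $\mathcal O(\rho)$, constructed in Appendix A. The state contains the memory of the Cholesky recursion of DHS, the states of the filters $h$, and deterministic coordinates that generate $X\theta$.

For a window $I=[\tau,\tau+\ell)$, we have
$$\xi_I=O\,x(\tau)+e,\qquad x(\tau+\ell)=\Phi\,x(\tau)+e',\tag{6}$$
where $e$ and $e'$ depend only on the noise injected during $I$. We write
$$C_I=\operatorname{cov}(e),\qquad Y=\operatorname{cov}(e,e'),\qquad\Gamma=\operatorname{cov}(e').$$
Thus $C_I$ is the covariance *given the initial state*, and is in general not a submatrix of $C$. The matrices $O,\Phi,C_I,Y,\Gamma$ extend to entire functions of $\nu$. Transposes below never include complex conjugation.

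#### 2.2.2. Summaries and their merging

We summarize the window by $d_I=\ln\det C_I$ and the symmetric matrix
$$S_I=\begin{pmatrix}J&B^{\mathrm T}\\B&-Q\end{pmatrix},\qquad
\begin{aligned}J&=O^{\mathrm T}C_I^{-1}O,\\ B&=\Phi-Y^{\mathrm T}C_I^{-1}O,\\ Q&=\Gamma-Y^{\mathrm T}C_I^{-1}Y.\end{aligned}\tag{7}$$
A window without measurements has $(J,B,Q,d_I)=(0,\Phi,\Gamma,0)$.

For the error analysis, it is useful to derive the merging rule from the quadratic form
$$\Psi_I(x,\mu,u)=2u^{\mathrm T}Ox+2\mu^{\mathrm T}\Phi x-u^{\mathrm T}C_Iu-2u^{\mathrm T}Y\mu-\mu^{\mathrm T}\Gamma\mu.\tag{8}$$
For real $\nu$, this is twice the mean minus the variance of $u^{\mathrm T}\xi_I+\mu^{\mathrm T}x(\tau+\ell)$, given $x(\tau)=x$. To *eliminate* variables means to take the stationary value with respect to them, that is, a Schur complement. Eliminating $u$ from $\Psi_I$ leaves the form with matrix $S_I$.

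Let $I$ consist of two consecutive windows, labeled 1 and 2, and consider
$$\Psi_1(x,\mu',u_1)+\Psi_2(x',\mu,u_2)-2\mu'^{\mathrm T}x'.\tag{9}$$
Eliminating $(x',\mu')$ imposes $\mu'=O_2^{\mathrm T}u_2+\Phi_2^{\mathrm T}\mu$. The result is $\Psi_I$, as one sees by composing Eq. (6) for the two windows.

We can instead eliminate $u_1$ and $u_2$ first. The block of $(x',\mu')$ then becomes $\left(\begin{smallmatrix}J_2&-1\\-1&-Q_1\end{smallmatrix}\right)$, which is invertible exactly when $R=(1+Q_1J_2)^{-1}$ exists. Eliminating this block gives
$$J=J_1+B_1^{\mathrm T}J_2RB_1,\qquad B=B_2RB_1,\qquad Q=Q_2+B_2RQ_1B_2^{\mathrm T}.\tag{10}$$
This is the rule of Särkkä & García-Fernández (2021, Lemma 8), and we denote it by $S_I=S_1\star S_2$.

The Schur complement of $C_1$ in $C_I$ is $C_2+O_2Q_1O_2^{\mathrm T}$. The determinant lemma and the Woodbury identity then give
$$d_I=d_1+d_2+\ln\det(1+Q_1J_2),\qquad R=1-Q_1O_2^{\mathrm T}(C_I^{-1})_{22}O_2.\tag{11}$$

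#### 2.2.3. Complex frequencies

Let $\mathcal D_\ell$ be the set of complex frequencies within distance $1/(2M\ell)$ of the octave. Its width does not depend on the amplitudes, the decay rates, or the sampling.

**Lemma 1.** *Let $I$ have length $\ell\ge1/\Omega$. For all $\nu\in\mathcal D_\ell$ and all complex vectors $u$,*
$$\operatorname{Re}\,u^*C_I(\nu)u\ge\|u\|^2/\kappa.\tag{12}$$
*The functions $S_I$ and $d_I$ are holomorphic near $\mathcal D_\ell$ and moderate on it.*

*Proof.* The background contributes at least $\|u\|^2/\kappa$ (Appendix A). We show that each tunable term contributes a nonnegative real part.

We represent complex constants by real $2\times2$ matrices. The poles and zeros become commuting matrices $P_j(\nu)$ and $Z_j(\nu)$, affine in $\nu$, in which we now allow complex $\nu$. The term is the first output of the filter $h$, driven by two independent white noises of intensity $g$. Let $\mathcal A_\nu$ map an input in $L^2(I;\mathbb C^2)$ to the sampled output, starting from a zero state. The contribution of the term to $C_I$ is $g(\nu)\mathcal A_\nu\mathcal A_\nu^{\mathrm T}$.

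Choose $\nu_0$ in the octave with $\sigma=|\nu-\nu_0|\le1/(2M\ell)$, and mark values at $\nu_0$ with a superscript 0. For each pole and each zero,
$$\begin{aligned}(s-P)^{-1}&=(s-P^0)^{-1}\big[1+(P-P^0)(s-P)^{-1}\big],\\ s-Z&=(s-Z^0)\big[1-(Z-Z^0)(s-Z^0)^{-1}\big].\end{aligned}\tag{13}$$
Each bracket is the identity plus a causal convolution. If $v$ is the corresponding speed, $|p'|$ or $|z'|$, the convolution kernel has norm at most $v\sigma e^{v\sigma t}$ at lag $t$. Here we use that $e^{tP^0}$ and $e^{tZ^0}$ are contractions. By Young's inequality, the convolution has norm at most $e^{v\sigma\ell}-1$ on $L^2(I)$.

All factors commute, so $\mathcal A_\nu=\mathcal A_{\nu_0}E$, where $E$ is the product of the brackets. Since $g$ has nonnegative coefficients and $1/\nu_0\le\ell$, we also have $|g(\nu)/g(\nu_0)-1|\le e^{\sigma\ell\deg g}-1$. Hence
$$\left\|\frac{g(\nu)}{g(\nu_0)}EE^{\mathrm T}-1\right\|\le e^{M\sigma\ell}-1\le e^{1/2}-1<1.\tag{14}$$
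The operator $g(\nu)EE^{\mathrm T}$ therefore has a nonnegative real part. Because $\mathcal A_{\nu_0}$ is real, so does $g(\nu)\mathcal A_{\nu_0}EE^{\mathrm T}\mathcal A_{\nu_0}^{\mathrm T}$. This proves Eq. (12).

It follows that $\|C_I^{-1}\|\le\kappa$ and that the eigenvalues of $C_I$ have real parts at least $1/\kappa$. We can thus continue $d_I$ as $\operatorname{tr}\operatorname{Log}C_I$, with the principal logarithm. The matrices $O,\Phi,C_I,Y,\Gamma$ are moderate on $\mathcal D_\ell$ (Appendix A), which gives the remaining bounds. ∎

### 2.3. Likelihood computation at all frequencies

#### 2.3.1. Algorithm and cost

Choose $H\ge0$ such that $1/\Omega\le2^{-H}T<2/\Omega$. At level $k=0,\dots,H$, divide $[0,T)$ into windows of length $\ell_k=2^{k-H}T$. Divide the octave into $2^k\lceil10M\rceil$ equal *panels*, each carrying $q$ Chebyshev nodes, with $q$ even. Every level has $\mathcal O(\Omega T)$ pairs consisting of a window and a panel.

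1. At level 0, compute $S_I$ and $d_I$ for every window at every node, using the Kalman recursion of Appendix A.
2. At each higher level, consider each window and panel. Evaluate, at the nodes of this panel, the interpolation polynomials of the two half-windows on the enclosing panel of the previous level. Merge these values with Eqs. (10) and (11).
3. To answer a query $\nu$, interpolate $J$ and $d_I$ for the full window $I=[0,T)$, and apply Eq. (15) below.

The last step restores the random initial state. Let $\Pi(\nu)$ be the covariance of $x(0)$, which is stationary on the tunable coordinates and zero elsewhere. Then $C=C_I+O\Pi O^{\mathrm T}$, so
$$O^{\mathrm T}C^{-1}O=J(1+\Pi J)^{-1},\qquad\ln\det C=d_I+\ln\det(1+\Pi J).\tag{15}$$
The columns of $X$ are among those of $O$, so this gives Eq. (4).

Step 1 involves only $\mathcal O(q)$ frequencies and costs $\mathcal O(\rho^2q(n+\Omega T))$. In step 2, each pair requires $\mathcal O(\rho^2q^2)$ operations for interpolation and $\mathcal O(\rho^3q)$ for merging. There are $\mathcal O(\log N)$ levels, and the values of $\Omega T$ sum to at most $2N$ over the octaves. This gives Eq. (5). Step 3 costs $\mathcal O(\rho^2q+\rho^3)$.

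#### 2.3.2. Propagation of the errors

Bounding each merge separately would lose a power of $\kappa$ at every level. We avoid this by treating all the errors as one perturbation of an extended linear system, similar to that of Ambikasaran (2015).

**Lemma 2.** *There is a moderate $K$, independent of the level, with the following property. Let $I$ be a window of level $k$, let $\nu\in\mathcal D_{\ell_k}$, and let $\delta\le1/K$. Compute $S_I(\nu)$ by successive merges from level 0, adding an arbitrary symmetric error of norm at most $\delta$ to each summary before it is used. Then all merges are defined, and the result differs from $S_I(\nu)$ by at most $K\delta$.*

*Proof.* Number the level-0 windows in $I$ from 1 to $m=2^k$, and form
$$\sum_{j=1}^m\Psi_j(x_{j-1},\mu_j,u_j)-2\sum_{j=1}^{m-1}\mu_j^{\mathrm T}x_j.\tag{16}$$
Its matrix is moderate. Call $x_0$ and $\mu_m$ the external variables, and let $\mathcal M$ be the block of all the others. Eliminating this block gives $S_I$.

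We first show that $\mathcal M^{-1}$ is moderate. The block of the variables $(x_j,\mu_j)$ with $0<j<m$, and its inverse, are
$$\begin{pmatrix}0&-\mathcal B^{\mathrm T}\\-\mathcal B&-\mathcal G\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\mathcal B^{-1}\mathcal G\mathcal B^{-\mathrm T}&-\mathcal B^{-1}\\-\mathcal B^{-\mathrm T}&0\end{pmatrix}.\tag{17}$$
Here $\mathcal G=\operatorname{diag}(\Gamma_j)$, and $\mathcal B$ has identity blocks on the diagonal and blocks $-\Phi_j$ just below it. The nonzero blocks of $\mathcal B^{-1}$ are transition matrices over subintervals of $I$, which are moderate (Appendix A).

By repeated use of Eq. (9), eliminating these variables leaves $\Psi_I$. The remaining part of $\mathcal M$ is then $-C_I$, whose inverse is bounded by Lemma 1. The block inversion formula shows that $\mathcal M^{-1}$ is moderate.

Now add each error to Eq. (16), as a quadratic form in the external variables of its own window. Errors of the same level involve disjoint variables, so the total perturbation has norm at most $k\delta$. If $k\delta\|\mathcal M^{-1}\|\le1/2$, the perturbed block is invertible, with an inverse of norm at most $2\|\mathcal M^{-1}\|$. By the resolvent identity, the Schur complement changes by at most $K\delta$ for a moderate $K$.

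It remains to identify this Schur complement with the computed result. The same argument applies to every subwindow, since $\mathcal D_\ell$ grows as $\ell$ decreases. By induction, eliminating the internal variables of the two halves of $I$ leaves their computed summaries, with their errors, coupled as in Eq. (9). The last block to be eliminated is a Schur complement of an invertible block in an invertible matrix. It is thus invertible, and eliminating it performs the last merge. ∎

For a panel $\mathcal P$ of half-width $w$, let $D_c(\mathcal P)$ be the closed disk with the same center and radius $cw$.

**Lemma 3.** *If a scalar or matrix function $f$ is holomorphic near $D_5(\mathcal P)$, its interpolant at the nodes of $\mathcal P$ has error at most $3(2/3)^q\max_{D_5}\|f\|$ on $D_3(\mathcal P)$.*

*Proof.* Rescale $\mathcal P$ to $[-1,1]$, and let $\omega$ be the monic polynomial vanishing at the nodes. By Hermite's formula, the error at $z$ is
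$$\frac1{2\pi\mathrm i}\oint_{|z'|=5}\frac{\omega(z)}{\omega(z')}\frac{f(z')}{z'-z}\,\mathrm dz'.$$
The nodes come in pairs $\pm x$. For $|z|\le3$, each pair contributes a factor $|z^2-x^2|/|z'^2-x^2|\le10/24<(2/3)^2$, and $|z'-z|\ge2$. ∎

*Proof of Theorem 1.* Only the accuracy remains to be checked. A panel $\mathcal P$ of level $k$ has $w\ell_k\le1/(10M)$. If $\mathcal P^+$ is the enclosing panel of level $k-1$, we therefore have
$$D_5(\mathcal P)\subset\mathcal D_{\ell_k},\qquad D_5(\mathcal P)\subset D_3(\mathcal P^+).\tag{18}$$

Let $\widetilde S_{I,\mathcal P}$ be the polynomial stored by the algorithm. It interpolates the function
$$\widehat S_{I,\mathcal P}=\widetilde S_{I_1,\mathcal P^+}\star\widetilde S_{I_2,\mathcal P^+},$$
where $I_1,I_2$ are the halves of $I$. At level 0, we set $\widehat S=S$. Enlarge $K$ so that it also bounds $S_I$ and $d_I$ in Lemma 1. Take $\delta\le1/K$, and choose $q$ such that $3(2/3)^q(K+1)\le\delta$.

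We claim that $\|\widetilde S-\widehat S\|\le\delta$ on $D_3(\mathcal P)$ at every level. Assume this below level $k$, and let $\nu\in D_5(\mathcal P)$. By Eq. (18), $\nu$ lies in the disk $D_3$ of every enclosing panel. Thus $\widehat S(\nu)$ results from a perturbed computation of the kind considered in Lemma 2. All its merges are defined, and $\|\widehat S-S\|\le K\delta\le1$. Hence $\widehat S$ is holomorphic near $D_5(\mathcal P)$ and bounded there by $K+1$, and Lemma 3 proves the claim. In particular,
$$\|\widetilde S-S\|\le(K+1)\delta\quad\text{on }D_3(\mathcal P).\tag{19}$$

For the determinant, set $\Delta=R(\widetilde Q_1\widetilde J_2-Q_1J_2)$. The exact matrix $R$ is moderate by Eq. (11), so $\|\Delta\|\le\kappa^{\mathcal O(1)}\delta$ on $D_5(\mathcal P)$. For small $\delta$, the values computed at the nodes are those of the holomorphic function
$$\widehat d=d_I+(\widetilde d_1-d_1)+(\widetilde d_2-d_2)+\operatorname{tr}\operatorname{Log}(1+\Delta).$$
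Let $\delta_k$ be the largest error of $\widetilde d$ on the disks $D_3$ of level $k$. We have $\delta_0\le\delta$. For a moderate $K'\ge1$, Lemma 3 gives $\delta_k\le2\delta_{k-1}+K'\delta$ as long as the right-hand side is at most 1. Since $2^H\le N$, all these errors are at most $2NK'\delta$ whenever this number is at most 1.

Finally, $\Pi$ and $(1+\Pi J)^{-1}=1-\Pi O^{\mathrm T}C^{-1}O$ are moderate for real $\nu$. Equation (15) thus amplifies small errors by a moderate factor. It suffices to take $\delta=\varepsilon\kappa^{-c}$ for a large enough constant $c$, which gives $q=\mathcal O(\log(\kappa/\varepsilon))$. ∎

### 2.4. Fixed covariance

When the frequency only enters the mean, the matrices to be inverted do not depend on it. The panels can then be replaced by regular grids, and the cost decreases.

**Theorem 2.** *Let $C=C_0$, and let $X$ consist of fixed columns and the pair $\cos\nu t$, $\sin\nu t$. Consider the grid $\nu=j\,\delta\nu$, $0\le j\le N_\nu$, with $0<\delta\nu\le\pi/(4T)$ and $2\le N_\nu\le\kappa$. Let $0<\varepsilon<1/2$. For some $q=\mathcal O(\log(\kappa/\varepsilon))$, the matrix $X^{\mathrm T}C^{-1}X$ can be computed on the whole grid, with absolute error at most $\varepsilon$, at a cost of*
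$$\mathcal O\big(\rho(\rho+q)\,n+\rho(\rho+\log q)\,N_\nu\log N_\nu\big).\tag{20}$$

The proof is given in Appendix B. For bounded $\rho$, this is the usual cost $\mathcal O(qn+N_\nu\log N_\nu)$ of a nonuniform FFT, apart from the factor $\log q$ in the second term.

## 3. Application to period searches

### 3.1. Noise models

The most complete model used by DHS for HD 136352 contains white noise, daily and yearly terms, and a calibration error shared within each night. The calibration term fits in one column of Eq. (2): take $U_i$ equal to the calibration variance of the night, $V_i=1$, and $\phi=1$ within a night and $0$ between nights. The model thus has $r=5$ and $b=0$, whatever the number of measurements per night.

Their normalized power is a rational function of $X^{\mathrm T}C^{-1}X$ with $X=(y,1,\cos\nu t,\sin\nu t)$, where $y$ contains the residuals. Theorem 2 therefore applies. As for white noise, a smaller $\varepsilon$ is needed at frequencies where the regressors are nearly collinear.

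Theorem 1 additionally allows the frequency of a quasiperiodic term to be scanned, with the other terms kept in $C_0$.

### 3.2. Free noise parameters

DHS keep the noise parameters fixed during each periodogram, while Daspute et al. (2026) readjust amplitudes, lifetime, and jitter at every frequency. To cover the latter use, we let the model depend on $\alpha\in[1/\kappa,\kappa]^{n_\alpha}$ in any of the following ways.

- The background is $C_0+\sum_j\alpha_jC^{(j)}$, with positive semidefinite S+LEAF matrices $C^{(j)}$ whose ranks and bandwidths are counted in $\rho$.
- The gains are polynomials in $(\nu,\alpha)$, with nonnegative coefficients and total degree at most $M$.
- Some poles have the form $-\alpha_j+\mathrm i(\omega_0+m\nu)$, with real constants $\omega_0$ and $m$.

This includes two oscillators at $\nu$ and $2\nu$ with free amplitudes and lifetime, together with free jitter and calibration noise.

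**Corollary.** *For fixed $n_\alpha$, Theorem 1 holds for queries at any $(\nu,\alpha)$ in these ranges. The precomputation cost is multiplied by $\mathcal O((q\log\kappa)^{n_\alpha})$ and the query cost by $\mathcal O(q^{n_\alpha})$, with constants that also depend on $n_\alpha$.*

*Proof.* Fix a real $\nu$ and a positive vector $\alpha^0$. Let $\alpha$ be complex, with $|\alpha_j/\alpha_j^0-1|\le c_0=1/(10M)$. We use Eq. (13) on the whole time axis. Each pole that moves gives a convolution of norm at most
$$\int_0^\infty c_0\alpha_j^0\,e^{-(1-c_0)\alpha_j^0t}\,\mathrm dt\le2c_0.$$
The left-hand side of Eq. (14) is now at most $(1+c_0)^M(1+2c_0)^{2M}-1\le e^{1/2}-1$. Since also $\operatorname{Re}\alpha_j>0$, Eq. (12) holds for the full matrix $C(\nu,\alpha)$. The quantities in Eq. (4) are therefore holomorphic and moderate on this polydisk.

Cover each parameter range with $\mathcal O(\log\kappa)$ panels of relative half-width $c_0/5$. Run the precomputation at every node of the tensor Chebyshev grid, where the dynamic range is $\kappa^{\mathcal O(1)}$. Answer a query by interpolation in $\alpha$.

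Interpolation along one axis has norm at most $q$. Applying Lemma 3 to one axis at a time gives an error of at most $n_\alpha q^{n_\alpha-1}(2/3)^q\kappa^{\mathcal O(1)}$. Errors at the nodes are amplified by at most $q^{n_\alpha}$. Both contributions can be made smaller than $\varepsilon/2$ with $q=\mathcal O(\log(\kappa/\varepsilon))$. ∎

An optimizer or sampler can then explore the frequency and these parameters together, without reading the data again.

## 4. Conclusion

We have shown that, for S+LEAF noise of bounded rank and bandwidth, a frequency scan does not require one pass through the data per frequency. Its arithmetic cost is $n+N$ up to logarithmic factors, whether the frequency is that of a sinusoid or of a kernel of the form of Eq. (3). No assumption is made on the sampling, and the error is measured against the exact likelihood.

These results are asymptotic. We have not implemented the algorithms or analyzed their rounding errors. The constants are large in Theorem 1 and larger in its corollary, and we do not expect a gain for a few hundred radial velocities. The natural targets are long time series and long-lived signals, since a strongly damped kernel can already be scanned on a coarse grid. Our bounds involve the maximum LEAF bandwidth, where those of DHS involve averages. Kernels with a squared-exponential envelope are not covered.

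## Appendix A: Construction of the state

We describe the three parts of the state and prove the bounds used above. Throughout, the window has length $\ell\ge1/\Omega$ and $\nu\in\mathcal D_\ell$. The statements about the background hold for any window.

**Background.** DHS show that $C_0=LDL^{\mathrm T}$, with $D$ diagonal, $L$ unit lower triangular, and
$$L_{i,j}=\sum_sU_{i,s}W_{j,s}\prod_{l=j}^{i-1}\phi_{l,s}+G_{i,j}\qquad(j<i).$$
The matrix $G$ has the same profile as $F$, and the factorization costs $\mathcal O(\rho^2n)$.

Put $\Lambda=LD^{1/2}$ and write the background as $\Lambda w$, with independent standard normal variables $w_i$. Before measurement $i$, its state consists of $w_{i-1},\dots,w_{i-b}$ and a vector $f_i\in\mathbb R^r$. The state starts at zero and is constant between measurements. The output and the update are
$$\begin{aligned}(\Lambda w)_i&=\sqrt{D_i}\,w_i+\sum_sU_{i,s}f_{i,s}+\sum_{j<i}G_{i,j}\sqrt{D_j}\,w_j,\\ f_{i+1,s}&=\phi_{i,s}\big(f_{i,s}+W_{i,s}\sqrt{D_i}\,w_i\big),\end{aligned}\tag{A.1}$$
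with $\phi_{n-1,s}=0$. Simultaneous measurements are processed in index order. The transition matrices are direct sums of diagonal contractions and shifts, so they have norm at most 1.

To bound the other coefficients, we expand the recursion for $W$ in Appendix A of DHS:
$$V_{j,s}=\sum_{k\le j}L_{j,k}D_kW_{k,s}\prod_{l=k}^{j-1}\phi_{l,s}.$$
Fix $i$ and $s$, and multiply by $\prod_{l=j}^{i-1}\phi_{l,s}$ for each $j\le i$. This shows that $\sqrt{D_i}W_{i,s}=(\Lambda^{-1}v)_i$, where $v_j=V_{j,s}\prod_{l=j}^{i-1}\phi_{l,s}$ for $j\le i$ and $v_j=0$ otherwise. Since $\|\Lambda^{-1}\|^2\le\kappa$, this coefficient is moderate. So is $\Lambda$, and hence so is $G_{i,j}\sqrt{D_j}$.

The background contributes $\Lambda_{II}\Lambda_{II}^{\mathrm T}$ to $C_I$. As $\Lambda$ is triangular, $(\Lambda_{II})^{-1}=(\Lambda^{-1})_{II}$. All eigenvalues of this contribution are thus at least $1/\kappa$.

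**Tunable terms.** We use two-dimensional states $\zeta_1,\dots,\zeta_{n_p}$, with
$$\dot\zeta_1=P_1\zeta_1+\text{white noise of intensity }g,\qquad\dot\zeta_j=P_j\zeta_j+\zeta_{j-1}\quad(j>1).$$
Polynomial division gives $\prod_j(s-Z_j)=\sum_{j=1}^{n_p}N_j\prod_{l>j}(s-P_l)$, where the $N_j$ are polynomials in $\nu$ with moderate values. The filter $h$ has output $\sum_jN_j\zeta_j$. By Parseval's identity, its first component has the stationary covariance of Eq. (3).

For $j\ge l$, block $(j,l)$ of the transition matrix over a time $t$ is the convolution of $e^{tP_l},\dots,e^{tP_j}$. For $t\le\ell$, its norm is at most $e^{1/2}t^{j-l}/(j-l)!$. For real $\nu$ in the range and any $t\ge0$, the factor $e^{1/2}$ can be replaced by $e^{-t/\kappa}$. The stationary covariance $\Pi$ is therefore moderate.

For real $\nu$, these blocks have closed forms, $\Pi$ solves a Lyapunov equation of bounded size, and $\Gamma=\Pi-\Phi\Pi\Phi^{\mathrm T}$. They cost $\mathcal O(1)$ operations per term.

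**Regressors.** A fixed column uses a constant state coordinate, with the entries of the column as output coefficients. A pair of sinusoids uses a two-dimensional state rotating at the rate $m\nu$. Its transition matrices within the window have norm at most $e^{1/2}$.

All transition matrices over subintervals of the window are thus moderate. The entries of $O,\Phi,C_I,Y,\Gamma$ are sums and finite integrals of products of a bounded number of such matrices and of moderate coefficients. They are entire in $\nu$ and moderate on $\mathcal D_\ell$.

**Kalman recursion.** We start from $(J,B,Q,d)=(0,1,0,0)$. Between measurements, we update $B\leftarrow\Phi B$ and $Q\leftarrow\Phi Q\Phi^{\mathrm T}+\Gamma$. At measurement $i$, we use the matrices of Eq. (6) for this single step, and set $c=D_i+OQO^{\mathrm T}$ and $v=\Phi QO^{\mathrm T}+Y^{\mathrm T}$. Gaussian conditioning gives the simultaneous updates
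$$\begin{aligned}J&\leftarrow J+(OB)^{\mathrm T}OB/c,&\qquad B&\leftarrow\Phi B-v\,OB/c,\\Q&\leftarrow\Phi Q\Phi^{\mathrm T}+\Gamma-vv^{\mathrm T}/c,&d&\leftarrow d+\ln c.\end{aligned}\tag{A.2}$$
Each $\Phi$ has $\mathcal O(1)$ nonzero entries per row, so a step costs $\mathcal O(\rho^2)$.

## Appendix B: The scan with a fixed covariance

We now prove Theorem 2.

**Recursion.** We keep only the background and the fixed columns in the state, so that $J$, $B$, and $Q$ do not depend on $\nu$. For vectors $a,a'$ on a window, define
$$\eta(a)=O^{\mathrm T}C_I^{-1}a,\qquad\beta(a)=-Y^{\mathrm T}C_I^{-1}a,\qquad\chi(a,a')=a^{\mathrm T}C_I^{-1}a'.$$
These are the additional entries of the summary when $a$ and $a'$ are appended as columns. With $v(a)=R(\beta_1(a)-Q_1\eta_2(a))$, Eq. (10) gives
$$\begin{aligned}\beta&=\beta_2+B_2v,\qquad\eta=\eta_1+B_1^{\mathrm T}(J_2v+\eta_2),\\\chi(a,a')&=\chi_1+\chi_2+\beta_1(a)^{\mathrm T}\big(J_2v(a')+\eta_2(a')\big)+\eta_2(a)^{\mathrm T}v(a').\end{aligned}\tag{B.1}$$
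For a window starting at $\tau$, we take $a_i=e^{\mathrm i\nu(t_i-\tau)}$ and store $\eta(a)$, $\beta(a)$, $\chi(a,a)$, and $\chi(\bar a,a)$. For the full window, $C_I=C_0$, and these quantities together with $J$ give $X^{\mathrm T}C^{-1}X$.

**Algorithm.** Let $H\ge0$ be the largest integer with $2^{-H}N_\nu\ge\rho+q$, or $H=0$ if there is none. At level $k$, the windows have length $\ell_k=2^{k-H}T$, and we use the frequencies
$$\nu=j\,2^{H-k}\delta\nu,\qquad-2q\le j\le2^k\lceil2^{-H}N_\nu\rceil+2q.$$
Level 0 is computed directly. To pass from level $k-1$ to level $k$, we proceed in three steps.

1. Refine each stored sequence. Its values are kept, and each midpoint is filled by Lagrange interpolation on the $2q$ nearest values (Deslauriers & Dubuc 1989). The index ranges contain all the values needed.
2. Shift the time origin of the second half-window. This multiplies $\eta(a)$ and $\beta(a)$ by $e^{\mathrm i\nu\ell_{k-1}}$, and $\chi(a,a)$ by the square of this factor.
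3. Apply Eq. (B.1).

**Cost.** The matrices independent of $\nu$ cost $\mathcal O(\rho^2n+\rho^3(2^H-1))=\mathcal O(\rho^2(n+N_\nu))$. An additional column in Eq. (A.2) costs $\mathcal O(\rho)$ per measurement, and level 0 has $\mathcal O(\rho+q)$ frequencies.

Each higher level has $\mathcal O(N_\nu)$ pairs consisting of a window and a frequency. For each pair, merging costs $\mathcal O(\rho^2)$. Refinement is a convolution of length $2q$, and costs $\mathcal O(\rho\log q)$ per pair with FFTs on blocks of length $\mathcal O(q)$. The total is Eq. (20).

**Accuracy.** We regard all sequences as defined for $j\in\mathbb Z$. For a finite sum $\sum_\vartheta c_\vartheta e^{\mathrm i\vartheta j}$, with the $\vartheta$ distinct modulo $2\pi$, we use the norm $\sum|c_\vartheta|$. It dominates the maximum norm and is submultiplicative. It is unchanged by conjugation and by step 2.

By Bessel's midpoint interpolation formula, refinement maps $e^{\mathrm i\vartheta j}$, with $|\vartheta|\le\pi$, to
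$$\frac{1+c}2e^{\mathrm i\vartheta j/2}+\frac{1-c}2e^{\mathrm i(\vartheta/2+\pi)j},\qquad c=\cos\frac\vartheta2\sum_{l<q}\binom{2l}l4^{-l}\sin^{2l}\frac\vartheta2.\tag{B.2}$$
The sum is a truncation of the binomial series of $1/\cos(\vartheta/2)$, so $0\le c\le1$. Refinement therefore has norm at most 1 and never amplifies earlier errors.

For $|\vartheta|\le\pi/2$, the new error is $1-c\le\gamma$, where $\gamma=2^{1-q}$. The exact sequences $a_i$, $a_ia_l$, and $\bar a_ia_l$ satisfy this condition at every level, since $|\vartheta|\le2T\delta\nu\le\pi/2$.

Refinement commutes with matrices that do not depend on $\nu$. The computed $\eta$ and $\beta$ at level $k$ are thus exactly $\eta(\widetilde a)$ and $\beta(\widetilde a)$, where $\widetilde a_i$ results from $k$ refinements and shifts of origin. Each $\widetilde a_i$ has norm at most 1 and error at most $k\gamma$. The final error on $\eta$ is at most $H\gamma\kappa^{\mathcal O(1)}$.

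The increment of $\chi$ in a merge is the bilinear form with matrix $C_I^{-1}-\operatorname{diag}(C_1^{-1},C_2^{-1})$, evaluated on these approximate sequences. The entries of this matrix are at most $2\kappa$ in modulus, as are those of $C_I^{-1}$ at level 0. Each product of two sequences has error at most $2k\gamma$, and the remaining refinements add at most $(H-k)\gamma$. Summing over pairs of measurements and over levels bounds the error on $\chi$ by $4H(H+1)n^2\kappa\gamma$. A choice $q=\mathcal O(\log(\kappa/\varepsilon))$ therefore gives the required accuracy. ∎
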